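# When Probing Hurts Everyone: A Square-Root Law for Fair Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fair multi-agent multi-armed bandit (MA-MAB) with probing, a dispatcher observes the rewards of some arms and then maximizes the Nash social welfare of the current round. We ask whether the agents benefit from these observations. They need not: probing can lower the expected reward of every agent at once. We determine the order of the worst loss. With $M$ agents, $k\ll M$ probes and independent rewards, it is a factor $1+\Theta(\sqrt{k/M})$, and no number of probes pushes it above 5. The square root comes from the constraint that each agent receives at most one arm. Without that constraint, the sharp bound is $1+k/M$. If rewards are correlated within groups of $d$ agents, $dk/M$ replaces $k/M$, and the loss grows linearly once this ratio is large. In the online setting, there are instances on which every algorithm with sublinear regret incurs the square-root loss.

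## 1 Introduction

In the MA-MAB framework, a central decision-maker repeatedly assigns $M$ agents to $A$ arms, as a ridesharing dispatcher assigns drivers to zones. To avoid starving any driver, the dispatcher maximizes Nash social welfare (NSW), the product of the drivers' utilities. Xu, Liu, Mattei and Zheng (2025) added a probing stage, in which the dispatcher sees the current rewards of a few arms before assigning.

Their objective is the expected NSW of a round. A driver who works many rounds, however, cares about average earnings, and the two can move in opposite directions. Suppose that each of two drivers finds a fare of 1 in their own zone with probability $\varepsilon$, and can always earn $\varepsilon^2$ in the other's zone. Without probing, each stays in their own zone and earns $\varepsilon$ on average. With probing, when exactly one fare appears, that zone is the only source of income for both drivers, so NSW splits it almost evenly. Both drivers now earn about $\varepsilon/2$.

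This paper asks how large such a loss can be. In particular, can a few probes harm everyone on a large platform? Let $k$ be the number of probes, let $d$ be the size of the largest group of correlated agents, and put $\kappa=dk/M$. Our contributions are the following.

(1) We prove that, for every reward distribution and probing set, no fixed assignment beats probing for all agents by a factor greater than $1+2\sqrt\kappa+2\kappa$.

(2) We show that both terms are needed, up to constants. With independent rewards, a single probe can reduce the product of the agents' expected rewards by a factor $e^{\Theta(\sqrt M)}$.

(3) We trace the square root to the one-arm-per-agent constraint. Without it the sharp bound is $1+\kappa$, so with independent rewards a single probe reduces that product by a factor of at most $e$.

(4) We show that the harmful probes can be the optimal ones for the objective of Xu et al., so that sublinear regret forces the loss.

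## 2 Related Work

NSW was introduced to multi-agent bandits by Hossain, Micha and Shah (2021) and studied further by Jones, Nguyen and Nguyen (2023). Zuo, Zhang and Joe-Wong (2020) considered observations before play with a total-reward objective. Xu et al. (2025) combined the two. We use their model but none of their theorems.

Information cannot hurt a single Bayesian decision-maker (Blackwell 1953), but it can hurt all participants in a market (Hirshleifer 1971). Myerson (1981) showed that the timing of social choice matters for non-utilitarian objectives, and a related failure of the Nash solution motivated Perles and Maschler (1981). The possibility of harm is therefore classical, and our contribution is its size. Ferguson, Paccagnan and Marden (2023) bound the cost of informing players in coverage games, where the loss arises from equilibrium play. Altman, Avrachenkov and Ramanath (2012) and Si Salem, Iosifidis and Neglia (2022) contrast per-round with long-run fairness. We know of no earlier bound on the loss in terms of the number of probes.

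Without the one-arm constraint, maximizing NSW gives a linear Fisher market equilibrium (Eisenberg and Gale 1959). With it, one obtains the matching market of Hosseini and Vazirani (2022), whose solution is 2-envy-free and 2-incentive compatible (Tröbst and Vazirani 2024). Closest to our construction is the work of Abebe et al. (2020). They show that, with the uniform assignment as disagreement point, removing a set of agents can lower a remaining agent's utility by a factor $2^{\Theta(\sqrt{\log M})}$. We need a different quantity, the effect of one agent on a price, and we determine its order. Our upper bound also uses the resampling device from Bayesian price-of-anarchy proofs (Roughgarden 2012).

## 3 Problem Formulation

### 3.1 Agents, Arms, and Rewards

Agent $j\in[M]$ has a random reward $R_{j,a}\in[0,1]$ on arm $a\in[A]$, with mean $\mu_{j,a}$. Different arms are independent. The agents are partitioned into groups of size at most $d\le M$, and the rewards of different groups are independent. The case $d=1$ is that of fully independent rewards.

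The dispatcher probes a set $S\subseteq[A]$ and forms the matrix
$$
V_{j,a}=\begin{cases}R_{j,a},&a\in S,\\ \mu_{j,a},&a\notin S.\end{cases}
$$
We assume that every row $V_j$ is almost surely nonzero, since a zero row makes NSW vanish for every assignment. Throughout, $k$ is a positive integer with $\min(|S|,M)\le k\le M$, and
$$\kappa=dk/M .$$

### 3.2 Fairness Objective

An assignment policy is a nonnegative matrix $\pi$ with $\sum_a\pi_{j,a}\le1$ for all $j$ and $\sum_j\pi_{j,a}\le1$ for all $a$. Let $\Pi$ be the set of policies. After seeing $V$, the dispatcher chooses $\pi\in\Pi$ to maximize
$$
\mathrm{NSW}(V,\pi)=\prod_j V_j\cdot\pi_j .
$$
By strict concavity of the logarithm, the optimal utilities $u_j(V)=V_j\cdot\pi_j$ are unique. By uniqueness and compactness, they are continuous on matrices with nonzero rows. Rescaling a row does not change the optimal policies.

We call the same problem without the constraints $\sum_a\pi_{j,a}\le 1$ the *Fisher model*.

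### 3.3 Performance Measure

The expected reward of agent $j$ under probing is $U_j=\mathbb E[u_j(V)]$. We do not charge probing overhead here, so any loss is due to information alone. For a fixed policy $y\in\Pi$, which needs no probes, let
$$r_j(y)=\frac{\mu_j\cdot y_j}{U_j}.$$
We measure the harm of probing in three ways:
$$
H_{\min}=\max_{y}\min_j r_j(y),\qquad
H_{\rm nsw}=\Big(\prod_j\frac{u_j(\mu)}{U_j}\Big)^{1/M},\qquad
H_{\rm avg}=\max_y\frac1M\sum_j r_j(y).
$$
The first is the largest factor by which one fixed policy beats probing for every agent. The second compares probing with the NSW dispatcher who does not probe. It equals the largest geometric mean of the ratios $r_j(y)$, so
$$H_{\min}\le H_{\rm nsw}\le H_{\rm avg}.$$
We bound $H_{\rm avg}$ from above and $H_{\min}$ from below. Every bound therefore applies to all three measures.

## 4 The Offline Setting

All proofs are in the Appendix.

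### 4.1 Prices and Stability

We begin with the standard optimality conditions.

**Lemma 1 (Prices).** *A policy $\pi\in\Pi$ with utilities $u_j>0$ is optimal for $V$ if and only if there are $p_a,q_j\ge0$ such that:*

- *$V_{j,a}/u_j\le p_a+q_j$, with equality when $\pi_{j,a}>0$;*
- *$\sum_j\pi_{j,a}=1$ when $p_a>0$, and $\sum_a\pi_{j,a}=1$ when $q_j>0$.*

*In that case,*
$$
\sum_a p_a\pi_{j,a}=1-q_j,\qquad \sum_ap_a+\sum_jq_j=M,\qquad \sum_j\frac{V_j\cdot y_j}{u_j}\le M\quad\text{for all }y\in\Pi. \tag{1}
$$
*The same holds in the Fisher model with $q=0$.*

We call $p_a$ the price of arm $a$, and say that agent $j$ spends $p_a\pi_{j,a}$ on it. Probing hurts an agent when an arm becomes expensive exactly when that agent values it. We must therefore bound the influence of a group on prices.

In the next two lemmas, $V$ and $V'$ have nonzero rows and agree outside a set $B$ of at most $d$ rows. Unprimed quantities refer to $V$, and primed quantities to $V'$.

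**Lemma 2 (Stability of Utilities).** *With $\rho_i=u_i/u_i'$,*
$$\sum_{i\notin B}\big(\rho_i+\rho_i^{-1}-2\big)\le 2d .$$

**Lemma 3 (Stability of Prices).** *For every $j\in B$ and every arm $a$,*
$$
V'_{j,a}/u'_j\le p_a+1+d+\sqrt{2d(p_a+1)} .
$$
*In the Fisher model, and in either model when $d=M$, the right side can be replaced by $p_a+d$.*

### 4.2 Upper Bound

**Theorem 1.** *Every instance and probing set satisfy*
$$H_{\rm avg}\le 1+2\sqrt\kappa+2\kappa .$$

With independent rewards, the harm is therefore at most 5 even if every arm is probed, and the bound tends to 1 when $k/M\to0$.

### 4.3 Lower Bound Construction

Our instances use rare rewards. Fix a nonnegative *base matrix* $V^0$ with nonzero rows, and disjoint sets of agents called *cells*. Each cell $B$ has a *target* arm $a(B)$ with $V^0_{j,a(B)}=0$ for $j\in B$. Let $V^B$ be $V^0$ with every row of $B$ replaced by the indicator vector of $a(B)$.

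For small $\varepsilon>0$, each cell is independently *active* with probability $\varepsilon$. Its members have reward 1 on the target if the cell is active, and 0 otherwise. Every other reward is the constant $\varepsilon^2V^0_{j,a}$. The dispatcher probes the targets.

**Lemma 4 (Rare Rewards).** *In either model, for every fixed policy $y$,*
$$
\lim_{\varepsilon\to0}r_j(y)=\begin{cases}y_{j,a(B)}/u_j(V^B),&j\text{ in cell }B,\\ V^0_j\cdot y_j/u_j(V^0),&j\text{ in no cell}.\end{cases}
$$

**Lemma 5 (Amplification).** *Let $M\ge1200d$. There are a base matrix, cells of size $d$ with one common target, and a policy $y\in\Pi$ for which every limit in Lemma 4 is at least $1+\sqrt{d/M}/1400$.*

To see the mechanism, take $d=1$. An active agent abandons a cheap arm. Its neighbours take up that arm, run out of room, and shift toward a more valuable one. This pushes two other agents onto one unit of a large pool. The $\Theta(M)$ agents in the pool replace the missing unit with an arm of price $\Theta(\sqrt M)$, whose former holders turn to the probed arm. An agent who spends at most 1 thus raises the price it faces by $\Theta(\sqrt M)$.

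**Theorem 2.** *Let $1\le k,d\le M$.*

*(a) If $\kappa\le1/1200$, some instance with $k$ probes has $H_{\min}\ge1+\sqrt\kappa/1500$. Each of its rewards is Bernoulli or constant.*

*(b) If $\kappa\ge12$, some instance with at most $k$ probes has $H_{\min}\ge1+\kappa/8$.*

In both ranges, this matches Theorem 1 up to a constant factor in $H-1$. We have not optimized the constants.

### 4.4 Sharp Bounds

**Theorem 3.** *In the Fisher model, and in either model when $d=M$, we have $H_{\rm avg}\le1+\kappa$. In both models, $H_{\min}$ can be made arbitrarily close to $1+\kappa$ or larger in each of these cases:*

*(i) $k$ is even and $dk$ divides $M$;*

*(ii) $d$ divides $M$, $\kappa$ is an integer, and $\kappa+1$ divides $d$.*

The square root is therefore caused by the one-arm constraint. Under arbitrary correlation among agents, the sharp bound is $k+1$.

## 5 The Online Setting

One might hope that an algorithm which chooses its probes well would avoid the harmful ones. We show that its objective can require them.

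In round $t$, the learner selects $S_t$ with $|S_t|\le I$, observes fresh rewards on $S_t$, and chooses $\pi_t$. Let $V_t$ be the matrix of Section 3.1 for that round. Following Xu et al., probing has an overhead $\alpha$ with $\alpha(0)=0$ and $\alpha(I)=1$. Let $F(S)=\mathbb E\prod_ju_j(V)$ be the expected NSW when $S$ is probed, and let $\mathrm{OPT}=\max_{|S|\le I}(1-\alpha(|S|))F(S)$. The expected regret is
$$
T\cdot \mathrm{OPT}-\mathbb E\sum_{t=1}^T\big(1-\alpha(|S_t|)\big)\,\mathrm{NSW}(V_t,\pi_t).
$$

**Theorem 4.** *Take the instance of Theorem 2(a) and any budget $I>k$. There are $\alpha_0>0$ and $y\in\Pi$ with the following property. If $\alpha$ is strictly increasing and $\alpha(k)\le\alpha_0$, then every learner with expected regret $o(T)$ satisfies, for every agent $j$,*
$$
\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T V_{t,j}\cdot\pi_{t,j}\;\le\;\frac{\mu_j\cdot y_j}{1+\sqrt\kappa/1500}.
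$$

## 6 Conclusion

Probing can raise the expected NSW of each round while lowering every agent's long-run reward. The worst relative loss has order $\sqrt\kappa$ for small $\kappa$, and the worst loss factor has order $\kappa$ for large $\kappa$. A dispatcher who instead maximizes the product of *expected* rewards has $H_{\rm avg}\le1$ by first-order optimality, because fixed policies remain available to it. We leave open the sharp constant in front of $\sqrt\kappa$, and the harm when probes are chosen adaptively within a round.

## Appendix

### A.1 Offline Setting

#### Proof of Lemma 1

The listed conditions are the KKT conditions for maximizing the concave function $\sum_j\log(V_j\cdot\pi_j)$ under linear constraints. Multiplying the first condition by $\pi_{j,a}$ and summing over $a$ gives the first identity in (1). Summing that identity over $j$ gives the second. Multiplying the first condition by $y_{j,a}$ and summing over $j$ and $a$ gives the inequality. ∎

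In particular, $q_j\le1$ and each agent spends at most 1.

#### Proof of Lemma 2

Apply the inequality in (1) to $V$ with $y=\pi'$, and drop the terms of $B$. This gives $\sum_{i\notin B}\rho_i^{-1}\le M$. Exchanging $V$ and $V'$ gives $\sum_{i\notin B}\rho_i\le M$. The sum in the lemma is therefore at most $2M-2(M-|B|)\le2d$. ∎

#### Proof of Lemma 3

Put $s=p_a+1$ and $\beta=p'_a+q'_j-d$. Since $V'_{j,a}/u'_j\le\beta+d$, it suffices to show $\beta\le s+\sqrt{2ds}$. We may assume $\beta>s$.

Then $p'_a\ge\beta>0$, so $\pi'$ assigns arm $a$ fully and the total spending on it is $p'_a$. The agents of $B$ spend at most $(1-q'_j)+(d-1)$. The other agents therefore spend at least $\beta$ on $a$, so at least $\beta$ of them have $\pi'_{i,a}>0$. Each such agent satisfies
$$
V_{i,a}/u'_i\ge p'_a\ge\beta,\qquad V_{i,a}/u_i\le p_a+q_i\le s,
$$
and hence $\rho_i\ge\beta/s>1$. The function $\rho+\rho^{-1}-2$ is nonnegative, and it is increasing for $\rho\ge1$. Lemma 2 gives
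$$
2d\ge\beta\Big(\frac\beta s+\frac s\beta-2\Big)=\frac{(\beta-s)^2}{s},
$$
which proves the first claim.

If $d=M$, then $V'_{j,a}/u_j'\le p'_a+q'_j\le M\le p_a+d$ by (1).

For the Fisher model we use the usual gross-substitutes argument. Let $C=\{b:p'_b>p_b\}$, and let $Q$ be the set of agents outside $B$ who spend on $C$ under $\pi'$. If $i\in Q$ spends on $b\in C$, then $V_{i,b}/u'_i=p'_b>p_b\ge V_{i,b}/u_i$, so $u'_i<u_i$. Any arm $c$ on which $i$ spends under $\pi$ then satisfies $p'_c\ge V_{i,c}/u'_i>V_{i,c}/u_i=p_c$. Thus $i$ spends its whole unit on $C$ under $\pi$, and
$$\sum_{b\in C}p'_b\le d+|Q|\le d+\sum_{b\in C}p_b .$$
No price rises by more than $d$, so $V'_{j,a}/u'_j\le p'_a\le p_a+d$. ∎

#### Proof of Theorem 1

Choose multipliers $p,q$ measurably in the random matrix $V$. Let $K_a=p_a+1+d+\sqrt{2d(p_a+1)}$.

**Step 1: Unprobed arms.** For $a\notin S$, Jensen's inequality and Lemma 1 give
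$$\mu_{j,a}/U_j\le\mathbb E[\mu_{j,a}/u_j(V)]\le\mathbb E[p_a+q_j].$$

**Step 2: Probed arms.** Let $a\in S$. Form $V'$ by replacing the rows of $j$'s group with an independent copy. Then $V'$ has the law of $V$, and $V'_{j,a}$ is independent of $V$, hence of $K_a$. By Lemma 3 and Jensen's inequality,
$$
U_j=\mathbb E[u_j(V')]\ge\mathbb E[V'_{j,a}/K_a]=\mu_{j,a}\,\mathbb E[1/K_a]\ge\mu_{j,a}/\mathbb E[K_a].
$$

**Step 3: Summation.** Fix $y\in\Pi$ and put $w_a=\sum_jy_{j,a}$. Then $w_a\le1$ and $\sum_{a\in S}w_a\le k$. Steps 1 and 2 and the second identity in (1) give
$$
\sum_jr_j(y)\le M+\mathbb E\sum_{a\in S}w_a(K_a-p_a). \tag{2}
$$
By Cauchy–Schwarz,
$$\sum_{a\in S}w_a\sqrt{p_a+1}\le\sqrt{k(M+k)}\le\sqrt{2kM}.$$
The right side of (2) is therefore at most $M+2dk+2\sqrt{dkM}$. Divide by $M$. ∎

#### Proof of Lemma 4

An agent $j$ in no cell always has utility $O(\varepsilon^2)$. With probability $1-O(\varepsilon)$ no cell is active, and its utility is $\varepsilon^2u_j(V^0)$. Hence $U_j=\varepsilon^2(u_j(V^0)+o(1))$, while $\mu_j=\varepsilon^2V^0_j$.

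Now let $j\in B$. Rounds in which $B$ is inactive, or in which at least two cells are active, contribute $O(\varepsilon^2)$ to $U_j$. With probability $\varepsilon-O(\varepsilon^2)$, only $B$ is active. In that event, after dividing the rows outside $B$ by $\varepsilon^2$, the matrix tends to $V^B$. Continuity gives $U_j=\varepsilon(u_j(V^B)+o(1))$. Finally, $\mu_j\cdot y_j=\varepsilon y_{j,a(B)}+O(\varepsilon^2)$. ∎

#### Proof of Lemma 5

We take $d=1$ until Step 6.

**Step 1: The instance.** Put
$$m=\lfloor\sqrt{M/300}\rfloor\ge2,\qquad n=20m^2,\qquad N=M-9n-m\ge100m^2,$$
and
$$
\lambda=\frac{9n+m-5}{9n-15/4},\qquad\theta=\frac1\lambda,\qquad P=\frac6{11}+\frac{3\lambda}2,\qquad\zeta=\frac4P-1 .
$$
Then $1<\lambda\le1+\frac1{180m}$, so $\frac{45}{22}<P<2.05$ and $0.95<\zeta<1$. It follows that
$$
\lambda<\frac P2,\qquad \zeta+\frac1{50}<\frac{\zeta P}2=2-\frac P2<\frac{43}{44}. \tag{3}
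$$

There are one *hub* $h$, one arm $g$, and $N$ identical arms $z$. There are also $n$ *blocks*. Each block has one arm $x$, two identical arms $e$, and two identical arms $c$. The base matrix is as follows.

| Agents | $h$ | $g$ | $z$ | $x$ | $e$ | $c$ |
|---|---|---|---|---|---|---|
| $3n+m$ holders | $3n$ | $m$ | 0 | 0 | 3/2 | 0 |
| $N$ mixers | $3n$ | $m+1-\zeta$ | 1 | 0 | 0 | 0 |
| 1 trigger per block | 0 | 0 | 0 | 0 | 3/2 | 1/2 |
| 3 converters per block | 0 | 0 | 0 | 2 | 3/2 | 1/2 |
| 2 incumbents per block | 0 | 0 | $\zeta$ | 2 | 0 | 0 |

The agents of a block value $x,e,c$ only in their own block. The holders value $e$ in every block. Each trigger and each incumbent is a cell with target $h$.

Call $3n,m,\zeta,2,\frac32,\frac12$ the *face values* of $h,g,z,x,e,c$. Outside the mixers' rows, every nonzero entry is a face value.

Steps 2–4 give optimal policies, with multipliers as in Lemma 1. Agents who share a bundle divide it equally, and unspecified $q_j$ are zero. We rescale an active agent's row so that it values $h$ at $3n$. Its share of $h$ is then the quantity $u_j(V^B)$ of Lemma 4.

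**Step 2: No active agent.** The holders share $h$ and $g$. Each mixer takes one unit of $z$. Each trigger and converter takes $\frac12c+\frac12e$, and each incumbent takes $\frac12x$. All utilities equal 1. Lemma 1 holds with prices equal to face values and $q=1-\zeta$ for the mixers.

**Step 3: An active incumbent.** Give it $1/(3n)$ of $h$. The converters of its block now share $\frac32c+\frac12x+\frac56e$, which has value 3 and total size $17/6$. The holders receive the remaining $\frac23e$ of that block, which exactly replaces the value they lose on $h$. Everything else is as in Step 2. All utilities are again 1, and the same multipliers apply. An active incumbent's share of the hub is therefore $1/(3n)$.

**Step 4: An active trigger.** Price $h$, every arm $e$, and all arms of the other blocks at $\lambda$ times face value. In the trigger's block, set $p_x=P$ and $p_c=\frac{3\lambda}2-\frac{12}{11}>0$. Finally, put
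$$
\bar u=1+\frac{m-\zeta}N,\qquad p_z=\frac{\zeta P}2,\qquad p_g=p_z+\frac{m-\zeta}{\bar u}.
$$
Since $1/\bar u\ge1-m/N$, (3) gives
$$
p_g\ge m+\frac1{50}-\frac{m^2}N\ge m+\frac1{100}\ge\lambda m. \tag{4}
$$
We give each agent's bundle and check its conditions.

- *The active trigger* takes $\theta/(3n)$ of $h$. Its utility is $\theta$, and $3n/\theta=p_h$.

- *The converters of its block* share $2c+\frac12x+\frac12e$. Their rows are full, and each has utility $11/12$. With $q=\frac{18}{11}-\frac{3\lambda}2>0$, the sums $p+q$ on $c,e,x$ are $\frac6{11},\frac{18}{11},\frac{24}{11}$. These are the required equalities.

- *The incumbents of its block* share $\frac12x+z$. Each has utility $(1+\zeta)/2=2/P$, which gives equality on $x$ and $z$.

- *The mixers* share $(N-1)z+g$. Their rows are full, and each has utility $\bar u$. Set $q=1/\bar u-p_z$, which is positive by (3) because $1/\bar u\ge199/200$. Equality holds on $z$ and $g$, and $3n/\bar u\le p_h$.

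- *In every other block*, each incumbent takes $\frac\theta2x$ and the trigger takes $\frac12c+\frac{4\theta-1}6e$. The converters share $\frac32c+(1-\theta)x+\frac{20\theta-11}6e$, which has size $(2+7\theta)/3\le3$. All six utilities equal $\theta$, so equality holds on the arms they value in the block. The incumbents' condition on $z$ is $\lambda\zeta\le p_z$, which follows from (3). An amount $4(1-\theta)$ of $e$ is left over.

- *The holders* share the rest of $h$ and all remaining $e$. This bundle has size at most $\frac52+4(1-\theta)n\le3n$. Its value is
$$
3n-\theta+6(1-\theta)(n-1)+\tfrac94=\big(9n-\tfrac{15}4\big)-\theta(6n-5)=\theta(3n+m),
$$
by the definition of $\lambda$. Each holder has utility $\theta$, so equality holds on $h$ and $e$. Their condition on $g$ is (4).

Every arm is fully assigned, so Lemma 1 applies. An active trigger's share of the hub is only $\theta/(3n)$.

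**Step 5: A fixed policy that every agent prefers.** Let $\tau=n(1-\theta)/(2M)$. Define $y$ as follows.

- Each incumbent gets $(1+\tau)/(3n)$ of $h$, and each trigger gets $(1+\tau)\theta/(3n)$.
- The converters of each block share $x+(2-3\tau)c+3\tau e$, which has size 3 and value $3(1+\tau)$.
- Each mixer gets $w=2\tau/(3n)$ of $h$ and $1-w$ of $z$, with value $1-w+2\tau\ge1+\tau$.
- The holders share $g$, the rest of $h$, and the remaining $2-3\tau$ units of $e$ in every block.

The face value of the hub used by non-holders is
$$
(1+\tau)(2+\theta)n+2\tau N\le3n-2\tau M+\tau(3n+2N)=3n-\tau(15n+2m),
$$
so the hub is not overused. The holders' bundle has size at most $2n+2\le3n$. Its value is at least
$$m+\tau(15n+2m)+3n-\tfrac92\tau n\ge(1+\tau)(3n+m).$$
Thus $y\in\Pi$, and by Steps 2–4 every limit in Lemma 4 is at least $1+\tau$. Moreover,
$$1-\theta=\frac{m-5/4}{9n+m-5}\ge\frac{3m}{80n},\qquad m\ge\frac23\sqrt{M/300}.$$
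Hence $\tau\ge 3m/(160M)\ge1/(1400\sqrt M)$.

**Step 6: General $d$.** Use the construction with $M/d$ in place of $M$, and take $d$ copies of every agent and of every arm except the hub. The number $N$ may be fractional, but the number of mixers and of arms $z$ is the integer $dN=M-d(9n+m)$. The $d$ copies of a trigger or incumbent form a cell.

Keep a single hub. Multiply its values and price by $d$, and divide each agent's share of it by $d$. Utilities are unchanged and all policies remain feasible. In Steps 2–4, every agent satisfies $V_{i,h}/u_i\le p_h$, and every agent holding part of $h$ has $q_i=0$. The conditions of Lemma 1 therefore persist, and the limits in Lemma 4 are unchanged. ∎

#### Proof of Theorem 2

We combine instances by disjoint union, giving each agent reward zero on the arms of the other parts. Optimal utilities are then computed part by part, so $H_{\min}$ is at least its minimum over the parts.

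(a) Split the agents into $k$ parts of size $\lfloor M/k\rfloor$ or $\lceil M/k\rceil$. Each size lies between $1200d$ and $1.001M/k$. Apply Lemma 5 to each part, and take $\varepsilon$ sufficiently small in Lemma 4.

(b) We first describe one group of $D\le d$ correlated agents. Divide them into nonempty teams $0,\dots,\ell$ of sizes as equal as possible. Arm 0 pays everyone $\varepsilon^3$. Each arm $a\in[\ell]$ is probed, and is independently *on* with probability $\varepsilon^2$. When on, it pays 1 to team $a$ and $\varepsilon^2$ to everyone else. When off, it pays 0.

If all these arms are off, the agents share arm 0 equally. Hence members of team 0 have $U_j=\varepsilon^3/D+O(\varepsilon^4)$. If only arm $a$ is on, every rescaled row tends to the indicator of $a$. Hence members of team $a$ have $U_j=\varepsilon^2(1/D+o(1))$. Letting each team share its own arm gives
$$
r_j(y)\to \frac{D}{\text{size of }j\text{'s team}}\ge\frac{\ell+1}2. \tag{5}
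$$

Now split the $M$ agents as evenly as possible into $b=\lceil M/d\rceil\le2M/d$ such groups, and take $\ell+1=\lfloor k/b\rfloor$. This uses at most $k$ probes, and the teams are nonempty because $k\le M$. For $\kappa\ge12$, the bound in (5) exceeds $\kappa/4-1/2\ge1+\kappa/8$. ∎

#### Proof of Theorem 3

Repeat Steps 1 and 2 of the proof of Theorem 1 with $K_a=p_a+d$, as Lemma 3 permits. Whenever $\sum_{a\in S}w_a\le k$, inequality (2) gives $\sum_jr_j(y)\le M+dk$, as claimed.

That condition can fail only in the Fisher model with $|S|>k=M$. For this case, the proof of Lemma 3 gives $\sum_a(p'_a-p_a)^+\le d$. Since $y_{j,a}\le1$,
$$V'_j\cdot y_j/u'_j\le p'\cdot y_j\le p\cdot y_j+d .$$
Resampling as in Step 2 gives $r_j(y)\le\mathbb E[p\cdot y_j]+d$. Summing over $j$ again gives $M+dk$.

For (i), take two arms and two teams of $L=M/k$ agents. Each team targets its own arm, and its base rows are the indicator of the other arm. Split both teams into cells of size $d$. In $V^B$, exactly $L+d$ agents value the target of $B$, and they value nothing else. Thus $u_j(V^B)=1/(L+d)$ for $j\in B$. Letting each team share its own arm gives $r_j(y)\to(L+d)/L=1+\kappa$ by Lemma 4. Take $k/2$ disjoint copies.

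For (ii), take $M/d$ copies of the group in the proof of Theorem 2(b), with $D=d$ and $\ell=\kappa$. The teams have equal size, so the limit in (5) is $1+\kappa$. The computations for (i) and (ii) hold in both models. ∎

### A.2 Online Setting

#### Proof of Theorem 4

Let $S$ be the set of the $k$ hubs, and let $y$ attain $H_{\min}$.

**Step 1: $S$ is the unique optimal probing set.** Consider one part of the instance, with hub $h$, and let $\pi^0$ be optimal for its mean matrix. Different cells are independent. Within a cell, the utilities under $\pi^0$ are nonnegative nondecreasing functions of one Bernoulli variable. Chebyshev's association inequality gives
$$
F(\{h\})\ge\mathbb E\,\mathrm{NSW}(V,\pi^0)\ge\mathrm{NSW}(\mu,\pi^0)=F(\emptyset).
$$
If the first inequality were an equality, $\pi^0$ would be optimal almost surely. Then $U_j=u_j(\mu)$ for all $j$, contradicting $H_{\rm nsw}>1$ for this part. So probing a hub strictly increases $F$.

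The function $F$ is a product over the parts, and all other arms are deterministic. A set that misses a hub therefore has a strictly smaller $F$ than $S$, and it loses to $S$ once $\alpha_0<1$ is small enough. A proper superset of $S$ has the same $F$ and a larger overhead.

**Step 2: Sublinear regret determines the rewards.** The set $S_t$ is independent of the rewards of round $t$. The expected regret of that round is therefore
$$
\mathbb E\big[\mathrm{OPT}-(1-\alpha(|S_t|))F(S_t)\big]
+\mathbb E\Big[(1-\alpha(|S_t|))\Big(\prod_ju_j(V_t)-\mathrm{NSW}(V_t,\pi_t)\Big)\Big].
$$
Both integrands are nonnegative. By Step 1, the expected number of rounds with $S_t\ne S$ is $o(T)$.

Fix $\eta>0$. The matrix $V$ takes finitely many values, $\Pi$ is compact, and optimal utilities are unique. Hence there is $\gamma>0$ such that a policy loses at least $\gamma$ in NSW whenever some agent's utility differs from $u_j(V)$ by at least $\eta$. The expected number of such rounds with $S_t=S$ is also $o(T)$.

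Conditionally on $S_t=S$, the matrix $V_t$ has the law of $V$. Since rewards are bounded and $\eta$ is arbitrary, the average expected reward of agent $j$ converges to $U_j$. Theorem 2(a) gives the stated bound. ∎
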